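# Random ReLU Neural Networks Without Independence: Sharp Lower Bounds and Stationary Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow ReLU networks with Poisson-distributed neurons have an explicit autocovariance, are wide-sense self-similar with Hurst exponent $3/2$, and have Gaussian wide limits when their weights are Gaussian. We determine how much of this survives when the neurons are no longer independent but remain stationary, ergodic, and pairwise non-parallel. By a classical principle of stochastic geometry, the autocovariance does not change. We show that the sample paths can nevertheless be much smaller, and we find by how much. In every dimension $d\ge2$, the second difference of step $h$ has $p$th absolute moment at least of order $h^{2p-1}$ for $1/2<p\le2$, and at least of order $\log h$ for $p=1/2$. A network that is itself a stationary process has no moment of order $1/2$ and has a non-integrable gradient. One isotropic network, built on a random lattice, shows that all of these bounds are sharp. Finally, we show that wide limits can vanish even for Gaussian weights, and that their possible Hurst exponents fill exactly the interval $[0,3/2]$.

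## 1 Introduction

A shallow network with rectified linear unit (ReLU) activation and locally finite width can be written as
$$
s(x)=\ell(x)+\sum_i v_i\,k_x(u_i,t_i),\qquad x\in\mathbb R^d, \tag{1}
$$
where $\ell$ is affine, $(u_i,t_i)\in\mathbb S^{d-1}\times\mathbb R$, $v_i\neq0$, and
$$
k_x(u,t)=(u\cdot x-t)_+-(-t)_+-\mathbf 1_{\{t<0\}}\,u\cdot x .
$$
The hyperplane $\{u_i\cdot x=t_i\}$ is the *threshold* of the $i$th neuron. The kernel vanishes for $|t|>|x|$, so the sum is locally finite. We assume $d\ge2$ throughout.

Parhi et al. (2025) take $\ell=0$ and let the triples $(u_i,t_i,v_i)$ form a Poisson process with mean measure $\lambda\,du\,dt\,\mathbb P_V(dv)$. Here $du$ is surface measure and $\mathbb P_V$ is *admissible*, meaning that $\mathbb P_V(\{0\})=0$ and $\mathbb E|V|<\infty$. When $\mathbb E V^2<\infty$, they obtain
$$
\operatorname{Cov}(s(x),s(y))=A_d\,\lambda\,\mathbb E[V^2]\Big(|x-y|^3-|x|^3-|y|^3+3\,x\cdot y\,(|x|+|y|)\Big). \tag{2}
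$$
For centered weights, this gives wide-sense self-similarity with Hurst exponent $3/2$. For Gaussian weights, they also prove that the wide limit is Gaussian.

Dependent neurons can cancel one another, and we ask how far such cancellation can go. Parallel thresholds make the question trivial. Indeed, three parallel neurons form the hat function $(1-|u\cdot x-t|)_+$, and a Poisson sum of hat functions is stationary with all moments finite. We therefore exclude parallel thresholds.

To remove the choice of $\ell$ from the problem, we measure a network by its second differences
$$
D_as(x):=s(x+a)-2s(x)+s(x-a)=\sum_i v_i\big(|u_i\cdot a|-|u_i\cdot x-t_i|\big)_+ . \tag{3}
$$

### 1.1 Contributions

Let $\mathcal H(\lambda;\mathbb P_V)$ be the class of networks whose neurons are stationary, ergodic, and pairwise non-parallel, and have the mean measure of the Poisson model (Definition 1). For finite-variance weights, every member has the autocovariance (2). The results below concern what the autocovariance does not determine.

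**Lower Bounds.** In Section 4, we prove that every such network with $\mathbb EV^2<\infty$ satisfies
$$
\mathbb E\min\{|D_as(0)|^2,y^2\}\ge c\min\{y^{3/2},|a|^3\},\qquad |a|,y\ge1 .
$$
We also prove that a stationary network without parallel thresholds has $\mathbb E|s(0)|^{1/2}=\mathbb E|\nabla s(0)|=\infty$, unless it is affine. This second result needs no isotropy, ergodicity, or finite variance.

**Stationary Networks.** In Section 5, we construct a stationary, isotropic, mixing network with bounded weights and no parallel thresholds. It attains the displayed bound, up to a constant, for all $a$ and $y$ simultaneously. It has all moments of order below $1/2$, and its gradient has all moments of order below $1$.

**Asymptotic Results.** In Section 6, we show that for every centered admissible weight law of finite variance, some member of the class has wide limit zero under the usual scaling. We then show that the Hurst exponents of nonzero wide limits are exactly the numbers in $[0,3/2]$.

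### 1.2 Related Work

Gaussian wide limits go back to Neal (1996). Heavy-tailed or dependent weights can produce stable limits (Favaro et al., 2023) or mixtures of Gaussian processes (Lee et al., 2023). Our examples keep the first two moment measures of a finite-variance Poisson model.

The closest work is in stochastic geometry. Davidson (1974) and Krickeberg (1974) showed that stationary line and hyperplane processes without parallels have the second moments of a Cox process; see also Kallenberg (1976). Proposition 2 is a marked version of their principle, and we do not claim it as new. Davidson conjectured that such line processes are Cox. Kallenberg (1977) disproved this by placing a random lattice in parameter space, and our examples are weighted, isotropic variants of his. To our knowledge, the lower bounds below second order, the stationary networks attaining them, and the range of Hurst exponents are new.

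Several neighboring results guided the argument. Janson (1988) constructed pairwise independent sequences that violate the central limit theorem. In half-plane discrepancy, lattices are far better in $L^1$ than any point set can be in $L^2$ (Alexander, 1990; Beck and Chen, 1993). Sodin et al. (2023) study when a planar point process generates a stationary electric field. Fourier series over random lattices occur as limit laws for toral translations (Dolgopyat and Fayad, 2014). Our lower bounds use a decomposition of frequency space into thin sectors, as in Córdoba (1977). Working with increments modulo polynomials follows Matheron (1973).

## 2 Stationary Neuron Processes

Let $\mathcal Z=\mathbb S^{d-1}\times\mathbb R\times\mathbb R$. A *neuron process* is a point process $N=\sum_i\delta_{z_i}$ on $\mathcal Z$, with $z_i=(u_i,t_i,v_i)$ and $v_i\ne0$, such that
$$
\mathbb E\sum_{i:\,|t_i|\le R}(1+|v_i|)<\infty\qquad\text{for all }R>0. \tag{4}
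$$
A *network* is a random function (1) built on a neuron process, where $\ell$ may be random. We write $N(f)=\sum_if(z_i)$.

Translations of the input act on neurons by $\theta_a(u,t,v)=(u,t-u\cdot a,v)$. Stationarity and ergodicity of $N$ refer to this action. If $N$ is stationary, then so is the field $D_as$, although $s$ need not be. The mean measure of a stationary $N$ factors as
$$
\nu=\sigma(du,dv)\,dt
$$
with $\sigma$ finite (cf. Schneider and Weil, 2008, Section 4.4).

**Definition 1.** A neuron process is *generic* if it is nonzero, stationary, and ergodic, and almost surely no two of its thresholds are parallel. The class $\mathcal H(\lambda;\mathbb P_V)$ consists of the networks with $\ell=0$ whose neuron process is generic with $\sigma=\lambda\,du\otimes\mathbb P_V$.

The Poisson network belongs to $\mathcal H(\lambda;\mathbb P_V)$. For a generic process, the $u$-marginal of $\sigma$ has no atoms. Otherwise, the offsets of the neurons with some fixed normal would form a nonzero stationary point process on $\mathbb R$, which would have infinitely many points with positive probability.

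**Proposition 2** (after Davidson and Krickeberg). *Let $N$ be stationary and ergodic, and let $2\le q\le d$. On the open set $U_q\subset\mathcal Z^q$ of tuples with linearly independent normals, the $q$th factorial moment measure of $N$ equals $\nu^{\otimes q}$.*

A proof is included in Appendix A. For generic $N$ and $q=2$, both measures vanish off $U_2$. Hence
$$
\mathbb E\sum_{i\ne j}F(z_i,z_j)=\iint F\,d\nu\,d\nu,\qquad \operatorname{Var}N(f)=\nu(f^2), \tag{5}
$$
for all measurable $F\ge0$ and all $f\in L^1(\nu)\cap L^2(\nu)$. In particular, (3) gives
$$
\operatorname{Var}D_as(0)=\tfrac23\int v^2|u\cdot a|^3\,d\sigma . \tag{6}
$$

Formula (2) also follows for the whole class. Indeed, with $\alpha=u\cdot x$ and $\beta=u\cdot y$,
$$
12\int k_xk_y\,dt=|\alpha-\beta|^3-|\alpha|^3-|\beta|^3+3\alpha\beta(|\alpha|+|\beta|),
$$
and integration in $u$ gives (2) with $A_d=\frac1{12}\int|u\cdot e_1|^3du$. The constant printed by Parhi et al. (2025) differs from this by the Radon inversion factor $2(2\pi)^{d-1}$. Its value plays no role below.

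## 3 Random Lattices and Related Series

Put $m=d+1$. Let $\Lambda\subset\mathbb R^{m+1}$ be a Haar-distributed lattice of covolume one, and let $\Lambda^*$ be its dual. Given $\Lambda$, let $p_0$ be uniform on $\mathbb R^{m+1}/\Lambda$, and set $L=\Lambda+p_0$. We use the Fourier transform $\hat f(\omega)=\int f(p)e^{-2\pi \mathrm i\,\omega\cdot p}dp$.

**Proposition 3** (Siegel, 1945; Howe and Moore, 1979; Mozes, 1992).

1. *For measurable $g\ge0$, we have $\mathbb E\sum_{\omega\in\Lambda\setminus0}g(\omega)=\int g$. The same holds for $\Lambda^*$.*
2. *The action of $\mathrm{SL}_{m+1}(\mathbb R)$ preserves the law of $L$ and is mixing of all orders.*

For the second statement, the action is ergodic because $\mathrm{SL}_{m+1}(\mathbb Z)$ acts ergodically on the torus, and the cited theorems upgrade ergodicity to mixing of all orders. By the first statement, both the points of $L$ and its ordered pairs of distinct points have Lebesgue mean measure.

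Let $\mathcal G$ be the vector space of measurable $g:\mathbb R^{m+1}\to\mathbb C$ with $\int\min\{1,|g|^2\}<\infty$.

**Lemma 4.** *For $g\in\mathcal G$ and almost every $\Lambda$, the series*
$$
\Xi(g)=\sum_{\omega\in\Lambda^*\setminus0}g(\omega)\,e^{2\pi\mathrm i\,\omega\cdot p_0}
$$
*converges in $L^2(dp_0)$. Moreover,*
$$
\mathbb P(|\Xi(g)|>y)\le\int\min\{1,|g|^2/y^2\},\qquad \mathbb E|\Xi(g)|^2=\int|g|^2 . \tag{7}
$$
*Replacing $L$ by $BL$, with $B\in\mathrm{SL}_{m+1}(\mathbb R)$, changes $\Xi(g)$ into $\Xi(g\circ B^{-\mathsf T})$. If $f\in L^1$ and $\hat f\in\mathcal G$, then almost surely*
$$
\sum_{p\in L}f(p)-\int f=\Xi(\hat f). \tag{8}
$$

*Proof.* Proposition 3 gives $\sum\min\{1,|g(\omega)|^2\}<\infty$ almost surely, so the coefficients are square summable. Given $\Lambda$, Parseval's identity and Chebyshev's inequality bound the probability in (7) by $\sum\min\{1,|g(\omega)|^2/y^2\}$. Averaging this bound and Parseval's identity over $\Lambda$ proves (7). The transformation rule follows from $(B\Lambda)^*=B^{-\mathsf T}\Lambda^*$. Both sides of (8) are integrable functions of $p_0$ with the same Fourier coefficients. ∎

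## 4 Lower Bounds for Random ReLU Neural Networks

The variance (6) alone gives no lower bound on moments of order below two, because it could be carried by arbitrarily rare events. The next theorem limits how rare these events can be.

**Theorem 5.** *Let $s\in\mathcal H(\lambda;\mathbb P_V)$ with $\mathbb EV^2<\infty$. There is $c>0$, depending only on $d$, $\lambda$, and $\mathbb P_V$, such that*
$$
\mathbb E\min\{|D_as(0)|^2,y^2\}\ge c\min\{y^{3/2},|a|^3\}\qquad\text{for all }|a|\ge1,\ y\ge1. \tag{9}
$$
*Consequently, for $|a|\ge2$,*
$$
\mathbb E|D_as(0)|^p\ge c_p\begin{cases}1,&0<p<1/2,\\ \log|a|,&p=1/2,\\ |a|^{2p-1},&1/2<p\le2.\end{cases} \tag{10}
$$

For the centered Poisson network, the left side of (10) has order $|a|^{3p/2}$, which is larger for every $p<2$. Section 5 shows that (10) is nevertheless optimal.

The proof, given in Appendix B, works at the scale $r=\sqrt y$. We select order $r$ disjoint sectors of directions, each so narrow that a ball of radius $r$ rarely meets two of its neurons. Little cancellation is then possible within a sector. The filters that isolate the sectors are bounded on $L^1$, so their outputs remain large after the network is truncated. These outputs are orthogonal, and their energies add up to order $r^3$.

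For networks that are themselves stationary, the assumptions on the directions and weights can be dropped.

**Theorem 6.** *Let $s$ be a network whose law is invariant under translations. Suppose that almost surely no two thresholds are parallel, and that $s$ is not almost surely affine. Then*
$$
\mathbb E|s(0)|^{1/2}=\infty\qquad\text{and}\qquad\mathbb E|\nabla s(0)|=\infty .
$$

The only integrability assumption here is (4). The proof appears in Appendix C.

### 4.1 Thresholds in General Position

A stronger geometric hypothesis restores the Poisson order of growth.

**Proposition 7.** *Let $d\ge4$ and $s\in\mathcal H(\lambda;\mathbb P_V)$ with $\mathbb EV^2<\infty$. Suppose that almost surely any four normals are linearly independent. Then there is $c>0$ such that $\mathbb P(|D_as(0)|\ge c|a|^{3/2})\ge c$ for all large $|a|$. In particular, no choice of $\ell$ makes the network stationary.*

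*Proof.* Put $h=|a|$ and $f=v\,(|u\cdot a|-|t|)_+\mathbf 1_{\{|v|\le\sqrt h\}}$. For large $h$, we have $\nu(f^2)\ge ch^3$, while $f^2\le h^3$. By Proposition 2, the first four moments of $N(f)$ are those of the Poisson model. Its fourth central moment is therefore
$$
3\nu(f^2)^2+\nu(f^4)\le C\nu(f^2)^2 .
$$
Hence $\mathbb E[N(f)^4]\le C(\mathbb E[N(f)^2])^2$, and the Paley–Zygmund inequality proves the bound for $N(f)$. Finally, $\mathbb P(D_as(0)\ne N(f))\le Ch\,\mathbb P(|V|>\sqrt h)\to0$. For a stationary network, the family $(D_as(0))_a$ would be tight. ∎

## 5 Random ReLU Neural Networks as Stationary Processes

Write points of $\mathbb R^{m+1}$ as $(w,b)$, with $w=(w',w_m)\in\mathbb R^d\times\mathbb R$. A *profile* is a nonzero real function $\chi\in L^1(\mathbb R^m)$ that has bounded support and is invariant under rotations of $w'$.

To each $(w,b)\in L$ with $\chi(w)\ne0$, we attach the neuron $\chi(w)(w'\cdot x-b)_+$. Its parameters are
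$$
(u,t,v)=\big(w'/|w'|,\ b/|w'|,\ \chi(w)|w'|\big).
$$
Let $s_\chi$ be the resulting network with $\ell=0$. For fixed $L$, it depends linearly on $\chi$.

Since $dw\,db=|w'|\,dw\,dt$, the mean measure of the neurons is $\lambda\,du\,dt\,\mathbb P_V(dv)$, where
$$
\lambda\,|\mathbb S^{d-1}|\;\mathbb E F(V)=\int_{\{\chi\ne0\}}F\big(\chi(w)|w'|\big)\,|w'|\,dw,\qquad F\ge0. \tag{11}
$$
Translation by $a$ corresponds to the shear $B_a(w,b)=(w,b-w'\cdot a)$, and rotations act on $w'$. All of these maps lie in $\mathrm{SL}_{m+1}(\mathbb R)$. By Proposition 3, the neuron process is stationary, isotropic, and mixing.

Pairs of points with parallel $w'$-components form a Lebesgue null set, so almost surely no two thresholds are parallel. Thus $s_\chi\in\mathcal H(\lambda;\mathbb P_V)$.

**Theorem 8.** *Let $\chi$ be a smooth profile that is odd in $w_m$, so that $V$ is bounded and symmetric. There is a random affine function $\ell$ such that $s=s_\chi+\ell$ is stationary, isotropic, and mixing of all orders. For $y\ge1$, it satisfies*
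$$
\mathbb P(|s(0)|>y)\le Cy^{-1/2},\qquad \mathbb P(|\nabla s(0)|>y)\le Cy^{-1}. \tag{12}
$$
*For this network, (9) and (10) also hold with the inequalities reversed and different constants.*

Hence neither exponent in Theorem 6 can be lowered, and Theorem 5 is sharp, including the logarithm. The network $s_\chi$ has exactly the autocovariance (2), yet it differs from a stationary process by an affine function. The proof appears in Appendix D.

## 6 Asymptotic Results

For $s\in\mathcal H(\lambda;\mathbb P_V)$ and $H\in\mathbb R$, put
$$
s_n^H(x)=n^{-H}s(nx).
$$
This is a network of rate $n\lambda$ whose weights are distributed as $n^{1-H}V$. For Gaussian weights and $H=3/2$, it is the wide-network scaling of Parhi et al. (2025, Section 6).

An *increment* is a finitely supported measure $\mu=\sum_j\beta_j\delta_{x_j}$ that annihilates affine functions. We write $\langle s,\mu\rangle=\sum_j\beta_js(x_j)$. We say that $s$ has a *wide limit of exponent $H$* if the variables $\langle s_n^H,\mu\rangle$ converge jointly in law to variables $s_\infty(\mu)$ that are not all almost surely zero.

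**Theorem 9.**

1. *Let $\lambda>0$, and let $\mathbb P_V$ be admissible and centered, with finite variance. There is an isotropic $s\in\mathcal H(\lambda;\mathbb P_V)$ such that $\mathbb E\int|s_n^{3/2}\varphi|\to0$ for every Schwartz function $\varphi$, although every $s_n^{3/2}$ has the autocovariance (2).*

2. *Let $0<H<3/2$. There is a profile $\chi$, giving symmetric weights of finite variance, such that $s=s_\chi$ has a wide limit of exponent $H$. The limit is self-similar in law with exponent $H$, and $s_\infty(\mu)$ has infinite second moment for every $\mu\neq0$. Moreover,*
$$
\sup_{n\ge1}\mathbb P\big(|\langle s_n^H,\mu\rangle|>y\big)\le C_\mu\,y^{-1/(2-H)} . \tag{13}
$$

3. *As $s$ ranges over the classes $\mathcal H(\lambda;\mathbb P_V)$ with centered weights of finite variance, the set of exponents of wide limits is exactly $[0,3/2]$.*

The proof appears in Appendix E.

The tail exponent in (13) is optimal among all networks covered by Theorem 5. A larger exponent would bound $n^{-H}D_{na}s(0)$ in $L^p$ for some $p\in(1/(2-H),2)$, which contradicts (10).

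## 7 Conclusion

For ergodic neuron processes without parallel thresholds, the autocovariance of the Poisson model is forced, but its order of growth and its wide limit are not. We have found the smallest possible order of the second differences in every $L^p$ with $p\le2$, the exact integrability threshold for stationary networks, and all exponents of wide limits with centered finite-variance weights.

Two questions remain open. First, the networks of Theorem 8 have special weight laws, with much mass near zero. We do not know whether a stationary network without parallel thresholds can have Gaussian or $\pm1$ weights. Second, our networks have normals in general position when $d=2$, and Proposition 7 excludes such examples from the finite-variance classes when $d\ge4$. We have not settled the case $d=3$.

## Appendix A. Proof of Proposition 2

For $\kappa\in C_c(\mathbb R^d)$ and a function $\Phi$ of $N$, put
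$$
M_R\Phi=\int\Phi(\theta_{Ra}N)\,\kappa(a)\,da .
$$
If $\Phi$ is integrable, the mean ergodic theorem gives $M_R\Phi\to\mathbb E\Phi\int\kappa$ in $L^1$ as $R\to\infty$. If $\Phi\ge0$ and $\kappa$ is a probability density, truncation gives $M_R\Phi\to\mathbb E\Phi\in[0,\infty]$ in probability. Let $N_R=R^{-1}\sum_i\delta_{(u_i,t_i/R,v_i)}$, whose mean measure is $\nu$.

*Step 1: a law of large numbers.* Let $f\in C_c(\mathcal Z)$ and $\bar f=\int f\,dt$. Let $\mathcal R\kappa(u,t)$ be the integral of $\kappa$ over $\{u\cdot a=t\}$. A change of variables gives $M_R[N(f)]=N_R(F_R)$, where
$$
F_R(u,t,v)=\int f(u,t',v)\,\mathcal R\kappa(u,t-t'/R)\,dt' .
$$
We have $F_R\to F:=\bar f(u,v)\,\mathcal R\kappa(u,t)$ in $L^1(\nu)$, and $\nu(F)=\nu(f)\int\kappa$. Hence $N_R(F)\to\nu(F)$ in $L^1$.

These functions $F$ span a dense subspace of $L^1(\nu)$. Indeed, suppose that $\phi\in L^\infty(\nu)$ annihilates them. For $\sigma$-almost every $(u,v)$, the function $\phi(u,\cdot,v)$ then annihilates $\mathcal R\kappa(u,\cdot)$ for a countable $L^1$-dense set of $\kappa$. The map $\kappa\mapsto\mathcal R\kappa(u,\cdot)$ is bounded from $L^1(\mathbb R^d)$ onto $L^1(\mathbb R)$, so $\phi=0$.

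Since $\mathbb E|N_R(F)-\nu(F)|\le2\nu(|F|)$, the convergence extends to all $F\in L^1(\nu)$. In particular, along some sequence $R\to\infty$, we have $N_R\to\nu$ vaguely almost surely.

*Step 2: tuples.* Let $\kappa$ be a probability density. For linearly independent $\mathbf u=(u_1,\dots,u_q)$, the image of $\kappa$ under $a\mapsto(u_j\cdot a)_j$ has a density $\pi_{\mathbf u}(\mathbf t)$. This density is jointly continuous, and its support in $\mathbf t$ is uniformly bounded.

Take $0\le f\in C_c(U_q)$ and $\Phi=N^{\otimes q}(f)$, to which only tuples of distinct neurons contribute. Then $M_R\Phi=N_R^{\otimes q}(F_R)$, where now
$$
F_R(\mathbf u,\mathbf t,\mathbf v)=\int f(\mathbf u,\mathbf t',\mathbf v)\,\pi_{\mathbf u}(\mathbf t-\mathbf t'/R)\,d\mathbf t' .
$$
These functions have a common compact support and converge uniformly to $F=\pi_{\mathbf u}(\mathbf t)\int f\,d\mathbf t'$. Along the sequence from Step 1, we obtain $M_R\Phi\to\nu^{\otimes q}(F)=\nu^{\otimes q}(f)$ almost surely. Thus $\mathbb E\Phi=\nu^{\otimes q}(f)$. ∎

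## Appendix B. Proof of Theorem 5

For a unit vector $u_0$, let $\xi_\perp$ denote the component of $\xi$ orthogonal to $u_0$. Define
$$
\mathcal C(u_0,\rho)=\{u\in\mathbb S^{d-1}:|u_\perp|\le\rho\},\qquad \sigma_q(E)=\int_{\{u\in E\}}|v|^q\,d\sigma .
$$

**Lemma 10.** *There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $s$ have a generic neuron process. Let $e,u_0$ be unit vectors with $|u_0\cdot e|\ge3/4$, let $0<\rho\le1/8$ and $0<r\le h$, and put $Y=D_{he}D_{re}s$. Then there is a Schwartz function $\kappa$ such that:*

1. *$\|\kappa\|_1\le C_0$ and $0\le\hat\kappa\le1$;*
2. *$\hat\kappa$ vanishes outside $\{\xi\ne0:\xi/|\xi|\in\mathcal C(u_0,2\rho)\}$;*
3. *the filtered field satisfies*
$$
\mathbb E|(\kappa*Y)(0)|\ge c_0r^2\sigma_1\big(\mathcal C(u_0,\rho)\big)-C_0r^3\sigma_{1/2}\big(\mathcal C(u_0,2\rho)\big)^2 . \tag{14}
$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(1/8,1)$ and equals $1$ on $[1/4,1/2]$. Fix a smooth radial $\eta:\mathbb R^{d-1}\to[0,1]$ that is supported in the ball of radius $2$ and equals $1$ on the unit ball. Set
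$$
\hat\kappa(\xi)=\psi(r|\xi|)\,\eta\big(\xi_\perp/(\rho|\xi|)\big).
$$

*The filter.* In the coordinates $\zeta_1=r\,\xi\cdot u_0$ and $\zeta_\perp=r\xi_\perp/\rho$, this function becomes
$$
\psi(Q)\,\eta(\zeta_\perp/Q),\qquad Q=(\zeta_1^2+\rho^2|\zeta_\perp|^2)^{1/2}.
$$
On its support, $|\zeta_1|\le1$, $|\zeta_\perp|\le2$, and $Q\ge1/8$. Each of its derivatives is therefore bounded uniformly in $\rho$. An invertible linear change of the frequency variable preserves the $L^1$ norm of the inverse Fourier transform. This proves the first two assertions.

*One neuron.* Put $\alpha=|u\cdot e|$. By (3), $Y(x)=\sum_iv_i\phi_{u_i}(u_i\cdot x-t_i)$, where $\phi_u=D_{h\alpha}(r\alpha-|\cdot|)_+$. By the Fourier slice theorem, convolution with $\kappa$ multiplies $\hat\phi_u(\tau)$ by $\hat\kappa(\tau u)$. Since $\int|v\phi_u(t)|\,d\nu<\infty$, Fubini's theorem gives
$$
(\kappa*Y)(0)=N(f),\qquad f(u,t,v)=v\,\eta(u_\perp/\rho)\,g_u(-t),
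$$
where
$$
\hat g_u(\tau)=-4\sin^2(\pi h\alpha\tau)\,\frac{\sin^2(\pi r\alpha\tau)}{\pi^2\tau^2}\,\psi(r|\tau|).
$$
Thus $g_u=D_{h\alpha}[\,rG_\alpha(\cdot/r)]$, where $\hat G_\alpha(\tau)=\psi(|\tau|)\sin^2(\pi\alpha\tau)/(\pi\tau)^2$. The family $(G_\alpha)_{0\le\alpha\le1}$ is bounded in the Schwartz space. By subadditivity of the square root,
$$
\int|g_u|^{1/2}dt\le Cr^{3/2}. \tag{15}
$$

If $u\in\mathcal C(u_0,\rho)$, then $\alpha\ge1/2$. As $\tau$ ranges over $[1/(4r),1/(2r)]$, we have $r\alpha\tau\in[1/8,1/2]$, while $h\alpha\tau$ ranges over an interval $[T,2T]$ with $T\ge1/8$. Every such interval meets $[1/4,3/4]+\mathbb Z$, where $\sin^2(\pi\,\cdot)\ge1/2$. Hence
$$
\int|g_u|\,dt\ge\sup|\hat g_u|\ge cr^2 . \tag{16}
$$

*Summing the neurons.* Every summable real sequence satisfies
$$
\Big|\sum_ia_i\Big|\ge\sum_i|a_i|-\sum_{i\ne j}|a_ia_j|^{1/2}.
$$
Indeed, if $|a_1|$ is maximal, then the left side is at least $\sum_i|a_i|-2\sum_{i\ne1}|a_i|$, and $|a_i|\le|a_1a_i|^{1/2}$. Taking $a_i=f(z_i)$ and using (5), we obtain
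$$
\mathbb E|N(f)|\ge\nu(|f|)-\nu(|f|^{1/2})^2 .
$$
Now (14) follows from (15) and (16). ∎

*Proof of Theorem 5.* Write $a=he$ with $|e|=1$. By monotonicity in $y$, we may assume $y\le h^2$. Put
$$
r=\sqrt y\in[1,h],\qquad Y=D_{he}D_{re}s,\qquad \rho=(\varepsilon/r)^{1/(d-1)} .
$$
The right side of (14) is at least $(c\varepsilon-C\varepsilon^2)r$. Fix $\varepsilon$ so small that $\rho\le1/8$ and this bound is at least $2c_1r$, with $c_1>0$.

The set $\{u_0\in\mathbb S^{d-1}:u_0\cdot e\ge3/4\}$ contains $J\ge c\rho^{1-d}\ge cr$ points whose caps $\mathcal C(u_0,2\rho)$ are pairwise disjoint. The corresponding filters satisfy
$$
\mathbb E|(\kappa_j*Y)(0)|\ge2c_1r\quad(1\le j\le J),\qquad\sum_j|\hat\kappa_j|^2\le1 .
$$

The operator $D_{he}$ removes the constant mean of $D_{re}s$. Therefore (6) gives
$$
\mathbb E[Y(0)^2]\le16\operatorname{Var}D_{re}s(0)\le Cr^3. \tag{17}
$$
Let $\tilde Y=Y\mathbf 1_{\{|Y|\le Kr^2\}}$, which is a bounded stationary field. By (17),
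$$
\mathbb E|(\kappa_j*(Y-\tilde Y))(0)|\le C_0\,\mathbb E|Y(0)-\tilde Y(0)|\le Cr/K .
$$
Fix $K\ge1$ so that the last quantity is at most $c_1r$. Then $\mathbb E|(\kappa_j*\tilde Y)(0)|\ge c_1r$ for every $j$.

Let $F$ be the spectral measure of $\tilde Y$, whose total mass is $\mathbb E[\tilde Y(0)^2]$. We obtain
$$
\mathbb E[\tilde Y(0)^2]\ge\sum_j\int|\hat\kappa_j|^2dF=\sum_j\mathbb E|(\kappa_j*\tilde Y)(0)|^2\ge Jc_1^2r^2\ge cr^3 .
$$
Finally, put $X(x)=\min\{|D_as(x)|,y\}$. Since $Y=D_{re}D_as$,
$$
|\tilde Y(0)|\le K\big(X(re)+2X(0)+X(-re)\big).
$$
Thus $16K^2\,\mathbb E[X(0)^2]\ge cr^3$, which is (9).

For $0<p<2$, the bounds (10) follow by inserting (9), for $1\le y\le|a|^2$, into the identity
$$
\Big(\frac1p+\frac1{2-p}\Big)|z|^p=\int_0^\infty\min\{z^2,y^2\}\,y^{p-3}dy. \tag{18}
$$
For $p=2$, take $y=|a|^2$ in (9). ∎

## Appendix C. Proof of Theorem 6

*Step 1: reduction to a generic process.* Replacing $(u_i,t_i)$ by $(-u_i,-t_i)$ changes a neuron only by an affine function. We may therefore take all normals in a fixed Borel set containing one point of each antipodal pair.

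Then $N$ is a measurable function of $s$ that commutes with translations: the thresholds are the creases of $s$, and the weights are the jumps of its normal derivative. If either expectation in the theorem is finite, it is finite for almost every ergodic component of the law of $s$. Condition (4) and the absence of parallels also pass to almost every component, and $N\neq0$ for a set of components of positive measure. We may thus assume that $N$ is generic.

*Step 2: an $L^1$ bound.* We claim that there are a unit vector $e$ and a sequence $r\to\infty$ along which $Y_r=D_{re}D_{re}s(0)$ satisfies
$$
\mathbb E|Y_r|\ge cr. \tag{19}
$$

For $\rho\le1/8$, cover the sphere by caps $\mathcal C(u_0,\rho)$ whose doubles $\mathcal C(u_0,2\rho)$ overlap at most $M=M(d)$ times. Put $\beta=\sigma_1(\mathbb S^{d-1})/(M\sigma_{1/2}(\mathbb S^{d-1}))$. Summing over the cover shows that some cap satisfies
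$$
\sigma_1(\mathcal C(u_0,\rho))\ge\beta\delta,\qquad\delta:=\sigma_{1/2}(\mathcal C(u_0,2\rho))>0 .
$$
Choose $e$ from a fixed finite net of the sphere so that $|u_0\cdot e|\ge3/4$. Apply Lemma 10 with $h=r=c_0\beta/(2C_0\delta)$. It gives
$$
C_0\,\mathbb E|Y_r|\ge\frac{c_0^2\beta^2}{4C_0}\,r .
$$
Since $\sigma_{1/2}$ is finite and has no atoms, $\delta\to0$ as $\rho\to0$. Passing to a subsequence on which $e$ is constant proves (19).

*Step 3: the gradient.* Suppose that $\mathbb E|\nabla s(0)|<\infty$. We have
$$
\frac{D_{re}s(0)}r=\frac1r\int_0^r\partial_es(te)\,dt-\frac1r\int_{-r}^0\partial_es(te)\,dt .
$$
By the mean ergodic theorem for translations along $e$, both averages converge in $L^1$ to the same conditional expectation. Hence $\mathbb E|Y_r|\le4\,\mathbb E|D_{re}s(0)|=o(r)$, which contradicts (19).

*Step 4: a moment of order $1/2$ forces finite variance.* Suppose from now on that $\mathbb E|s(0)|^{1/2}<\infty$. Fix any unit vector $e'$ and any $h>0$. Put $K=16\,\sigma_1(\mathbb S^{d-1})$ and
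$$
f=v\,(h|u\cdot e'|-|t|)_+,\qquad E=\{|u\cdot e'|\ge1/2,\ |t|\le h/4,\ |v|>Kh\}.
$$
Then $|f|>Kh^2/4$ on $E$, and $\nu(|f|)\le Kh^2/16$.

Call a neuron $z_i\in E$ *dominant* if $\sum_{j\ne i}|f(z_j)|\le Kh^2/8$. By (5), the expected number of non-dominant neurons in $E$ is at most
$$
\frac8{Kh^2}\,\mathbb E\sum_{i\neq j}\mathbf 1_E(z_i)|f(z_j)|\le\frac{\nu(E)}2 .
$$
At most one neuron is dominant, and its presence implies $|D_{he'}s(0)|>Kh^2/8$. By stationarity of $s$,
$$
\frac h4\,\sigma\big(|u\cdot e'|\ge\tfrac12,\ |v|>Kh\big)=\frac{\nu(E)}2\le3\,\mathbb P\big(|s(0)|>Kh^2/32\big).
$$
The right side is integrable over $h>0$, so $\int_{\{|u\cdot e'|\ge1/2\}}v^2d\sigma<\infty$. Finitely many choices of $e'$ cover the sphere. Hence $\int v^2d\sigma<\infty$.

*Step 5: conclusion.* As in (17), we now have $\mathbb EY_r^2\le Cr^3$. Together with (19), this gives, for a large fixed $K'$,
$$
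16\,\mathbb E\min\{|s(0)|,K'r^2\}\ge\mathbb E\min\{|Y_r|,K'r^2\}\ge cr-Cr/K'\ge cr/2 .
$$
On the other hand, $r^{-1}\min\{|s(0)|,K'r^2\}$ tends to zero and is dominated by $(K'|s(0)|)^{1/2}$. Its expectation therefore tends to zero, a contradiction. ∎

## Appendix D. Proof of Theorem 8

For $x\in\mathbb R^d$, write $\bar x=(x,0)\in\mathbb R^m$. For a profile $\chi$, define
$$
g_x(\xi,\tau)=-\frac{\hat\chi(\xi+\tau\bar x)}{4\pi^2\tau^2},\qquad(\xi,\tau)\in\mathbb R^m\times(\mathbb R\setminus\{0\}).
$$

**Lemma 11.**

1. *If $\mu=\sum_j\beta_j\delta_{x_j}$ is an increment and $g_\mu:=\sum_j\beta_jg_{x_j}\in\mathcal G$, then $\langle s_\chi-\mathbb Es_\chi,\mu\rangle=\Xi(g_\mu)$ almost surely.*
2. *If $\chi$ is smooth, then $S(x)=\Xi(g_x)$ defines a real field that is stationary, isotropic, and mixing of all orders, with $\mathbb P(|S(0)|>y)\le Cy^{-1/2}$. For some random affine $\ell$, the function $s_\chi-\mathbb Es_\chi+\ell$ is a modification of $S$.*

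*Proof.* We have $\langle s_\chi,\mu\rangle=\sum_{p\in L}f(p)$, where
$$
f(w,b)=\chi(w)\sum_j\beta_j(w\cdot\bar x_j-b)_+ .
$$
Since $\mu$ annihilates affine functions, $f$ vanishes for large $|b|$, so $f\in L^1$. Also,
$$
\partial_b^2f=\chi(w)\sum_j\beta_j\,\delta(b-w\cdot\bar x_j).
$$
Taking Fourier transforms gives $\hat f=g_\mu$ for $\tau\neq0$. The first assertion now follows from (8).

Let $\chi$ be smooth. Since $\int\min\{1,T^2\tau^{-4}\}\,d\tau=\frac83\sqrt T$, the substitution $\xi\mapsto\xi-\tau\bar x$ gives
$$
\int\min\{1,|g_x|^2/y^2\}=\frac4{3\pi}\,y^{-1/2}\int|\hat\chi|^{1/2}<\infty .
$$
Thus $g_x\in\mathcal G$, and (7) gives the tail bound. The field is real because $g_x(-\omega)=\overline{g_x(\omega)}$.

We have $B_a^{-\mathsf T}(\xi,\tau)=(\xi+\tau\bar a,\tau)$, so $g_x\circ B_a^{-\mathsf T}=g_{x+a}$. Translating $S$ by $a$ therefore amounts to replacing $L$ by $B_aL$. Likewise, rotating $S$ amounts to rotating the $w'$-coordinates of $L$. Proposition 3 gives stationarity, isotropy, and mixing of all orders.

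By the first assertion, each fixed increment annihilates $S-(s_\chi-\mathbb Es_\chi)$ almost surely. Let $\ell$ be the affine function that interpolates this difference at $0,e_1,\dots,e_d$. The increment
$$
\delta_x-\delta_0-\sum_{j=1}^d(x\cdot e_j)(\delta_{e_j}-\delta_0)
$$
shows that, for each $x$, the difference equals $\ell(x)$ almost surely. ∎

*Proof of Theorem 8.* The weights are symmetric, so $\mathbb Es_\chi=0$. Lemma 11 provides $\ell$, the invariance and mixing properties, and the first bound in (12).

For a unit vector $e$ and $0<\varepsilon\le1$, we have $(s(\varepsilon e)-s(0))/\varepsilon=\Xi(q_\varepsilon)$, where
$$
q_\varepsilon(\xi,\tau)=-\frac1{4\pi^2\tau}\int_0^1\partial_{\bar e}\hat\chi(\xi+t\varepsilon\tau\bar e)\,dt .
$$
For $|\tau|\le1$, we have $|q_\varepsilon|\le C(1+|\xi|)^{-m-1}/|\tau|$. Since $\int\min\{1,T^2\tau^{-2}\}\,d\tau=4T$, this region contributes at most $C/y$ to the tail bound in (7). For $|\tau|>1$, Minkowski's inequality gives $\int|q_\varepsilon|^2d\xi\le C\tau^{-2}$, so this region contributes at most $C/y^2$.

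Both bounds are uniform in $\varepsilon$. Almost surely no threshold contains the origin, so the difference quotients converge to $\partial_es(0)$. This proves the second bound in (12).

Finally, stationarity gives $\mathbb P(|D_as(0)|>y)\le Cy^{-1/2}$ uniformly in $a$. Hence $\mathbb E\min\{|D_as(0)|^2,y^2\}\le Cy^{3/2}$. By (6), the same expectation is at most $C|a|^3$. This reverses (9), as well as (10) for $p=2$. Splitting the integral (18) at $y=1$ and $y=|a|^2$ reverses (10) for $p<2$. ∎

## Appendix E. Proof of Theorem 9

Put $\|\chi\|_*^2=\int\chi^2|w'|^3dw$. By (11), the weights of $s_\chi$ have finite variance exactly when $\|\chi\|_*<\infty$. In that case, (2) gives
$$
\operatorname{Var}s_\chi(x)=C_d\,\|\chi\|_*^2\,|x|^3. \tag{20}
$$

**Item 1.** Let $Q$ be the quantile function of $\mathbb P_V$, and put
$$
\chi(w)=\frac{Q(w_m)}{|w'|}\,\mathbf 1_{\{0<|w'|\le\rho,\ 0<w_m<1\}} .
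$$
This function is integrable because $d\ge2$. By (11), the weight law is $\mathbb P_V$, and a suitable $\rho$ gives the rate $\lambda$.

Given $\varepsilon>0$, choose a smooth profile $\tilde\chi$ with $\|\chi-\tilde\chi\|_*\le\varepsilon$. Such a profile exists by density of $C_c^\infty$ and averaging over rotations. Since $\mathbb Es_\chi=0$,
$$
s_\chi=(s_{\tilde\chi}-\mathbb Es_{\tilde\chi})+(s_{\chi-\tilde\chi}-\mathbb Es_{\chi-\tilde\chi}).
$$
Evaluate this identity at $nx$ and multiply by $n^{-3/2}$. By Lemma 11, the first term is a stationary field minus an affine function, so its contribution tends to zero in probability. By (20), the contribution of the second term has variance at most $C_d\varepsilon^2|x|^3$.

As $\varepsilon$ is arbitrary, $s_n^{3/2}(x)\to0$ in probability. Its second moment is at most $C|x|^3$, so the convergence also holds in $L^1$. Dominated convergence in $x$ completes the proof.

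**Item 2.** Put
$$
\gamma=2m-(m+1)H,\qquad p=\frac{m+1}{\gamma+2}=\frac1{2-H}.
$$
Since $0<H<3/2$ and $m\ge3$, we have
$$
\gamma>\frac{m-3}2\ge0,\qquad p<2,\qquad\gamma p=m-\frac H{2-H}<m. \tag{21}
$$

*The profile.* Take a nonzero real radial $\phi\in C_c^\infty(\mathbb R^m)$, let $\chi_0=\partial_m(\phi*\phi)$, and define
$$
\chi(w)=\int_1^\infty r^{m-\gamma}\chi_0(rw)\,\frac{dr}r .
$$
The function $r^{m-\gamma}\chi_0(r\,\cdot)$ has $L^1$ norm $Cr^{-\gamma}$ and $\|\cdot\|_*$ norm $C'r^{(m-3)/2-\gamma}$. By (21), $\chi$ is integrable and $\|\chi\|_*<\infty$. It has bounded support, is invariant under rotations of $w'$, and is odd in $w_m$.

For $R\ge1$,
$$
\Phi_R(\xi):=R^\gamma\hat\chi(R\xi)=\int_{1/R}^\infty r^{-\gamma}\hat\chi_0(\xi/r)\,\frac{dr}r .
$$
Because $\gamma>0$ and $\hat\chi_0$ is a Schwartz function,
$$
|\Phi_R(\xi)|\le C|\xi|^{-\gamma},\qquad|\nabla^2\Phi_R(\xi)|\le C|\xi|^{-\gamma-2}, \tag{22}
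$$
uniformly in $R$. Since $\hat\chi_0=2\pi\mathrm i\,\xi_m\hat\phi^2$ and $\hat\phi$ is real and radial, we also have
$$
\Phi_R(\xi)\longrightarrow\Phi_\infty(\xi)=\mathrm i\,c\,\xi_m|\xi|^{-\gamma-1}\qquad(\xi\ne0)
$$
with $c>0$. In particular, $\chi$ is nonzero, so it is a profile.

*A dominating function.* For an increment $\mu$ and $1\le R\le\infty$, put
$$
g_{\mu,R}(\xi,\tau)=-\frac1{4\pi^2\tau^2}\sum_j\beta_j\Phi_R(\xi+\tau\bar x_j).
$$
Let $M=1+\max_j|x_j|$. On $\{|\xi|\ge2M|\tau|\}$, expand $\Phi_R$ around $\xi$. The constant and linear terms cancel because $\mu$ is an increment. Thus (22) gives $|g_{\mu,R}|\le W$, where
$$
W(\xi,\tau)=C_\mu\begin{cases}|\xi|^{-\gamma-2},&|\xi|\ge2M|\tau|,\\ \tau^{-2}\sum_j|\xi+\tau\bar x_j|^{-\gamma},&|\xi|<2M|\tau|.\end{cases}
$$
The function $W$ is homogeneous of degree $-(\gamma+2)$. On the sphere $\mathbb S^m$, it is bounded apart from finitely many point singularities of order $\gamma$. By (21) and polar coordinates,
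$$
\int\min\{1,W^2/y^2\}=Cy^{-p}\int_{\mathbb S^m}W^p<\infty. \tag{23}
$$
Hence $g_{\mu,R}\in\mathcal G$. Dominated convergence and (7) show that $\Xi(g_{\mu,R})\to\Xi(g_{\mu,\infty})$ in probability as $R\to\infty$.

*Rescaling.* Let $n\ge1$ be real, and put $R=n^{1/(m+1)}$ and $\mu_n=\sum_j\beta_j\delta_{nx_j}$. By the definition of $\gamma$,
$$
n^{-H}g_{\mu_n}(R\xi,R^{-m}\tau)=g_{\mu,R}(\xi,\tau).
$$
The linear map on the left has determinant one. By Lemmas 4 and 11, the families $(\langle s_n^H,\mu\rangle)_\mu$ and $(\Xi(g_{\mu,R}))_\mu$ therefore have the same law. This proves convergence to $s_\infty(\mu)=\Xi(g_{\mu,\infty})$, and (13) follows from (7) and (23).

The convergence holds along real $n$, so replacing $n$ by a fixed multiple of $n$ proves self-similarity. If $\mu\ne0$, then $g_{\mu,\infty}$ is unbounded near the line $\xi=-\tau\bar x_j$ for each atom $x_j$ of $\mu$, and so it is nonzero. A nonzero homogeneous function is not square integrable. By (7), $\mathbb E|s_\infty(\mu)|^2=\infty$.

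**Item 3.** If $H>3/2$, then (2) shows that every increment of $s_n^H$ tends to zero in $L^2$.

For a unit vector $e$, (9) with $y=1$ gives $\mathbb P(|D_{ne}s(0)|^2\ge c/2)\ge c/2$ for all $n\ge1$. If $H<0$, the increments $n^{-H}D_{ne}s(0)$ are therefore not tight.

It remains to realize the exponents in $[0,3/2]$. Item 2 covers the open interval. The Poisson network gives $H=3/2$ by the central limit theorem.

For $H=0$, take the network $s$ of Theorem 8, which has the same increments as $s_\chi$. By mixing of all orders, its values at $nx_j$, for distinct $x_j$, converge jointly in law to independent copies of $s(0)$. This variable is not constant, by Theorem 6. The limiting increments are thus nonzero. ∎
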